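\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb K}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\OT}{\mathrm{OT}}

\begin{document}

\title[Minimum distance and the linear strand]{Minimum distance of linear codes and the linear strand of the Orlik--Terao algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, Orlik--Terao algebra, linear syzygy, Betti numbers, Szemer\'edi--Trotter theorem}

\begin{abstract}
Consider a linear code of length $n$ whose generating matrix has pairwise nonproportional columns. We prove that in characteristic zero every linear syzygy of its Orlik--Terao ideal of order at least $C(\log n)^4$ is a sum of syzygies coming from collinear sets of columns, where $C$ is an absolute constant. This gives a closed formula for the linear strand in that range. For codes of dimension three, it shows that the length $\delta$ of the linear strand determines the minimum distance, $d=n-\delta-3$, once $\delta\geq C(\log n)^4$. In positive characteristic the same equality holds for $n\geq\max\{4,2d+1\}$, and the factor $2$ cannot be lowered.
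\end{abstract}
\maketitle

\section{Introduction}

Let $\C$ be an $[n,k,d]$-linear code over a field $\K$, with $k\geq3$. Throughout, the columns of a generating matrix of $\C$ are assumed nonzero and pairwise nonproportional. They give linear forms $\ell_1,\ldots,\ell_n\in\K[x_1,\ldots,x_k]$, and also $n$ distinct points of $\PP^{k-1}$, which we identify with the elements of $[n]$. A {\em line} is the set of all these points on the projective line $\overline{ij}$ through two of them. Equivalently, it is a rank two flat of the matroid of $\C$. If $m$ is the largest size of a line, then $n-m$ is the generalized Hamming weight $d_{k-2}$. For $k=3$ this is the minimum distance $d$.

The {\em Orlik--Terao algebra} of $\C$ is
$$\OT(\C)=\K[1/\ell_1,\ldots,1/\ell_n]=S/I,\qquad S=\K[y_1,\ldots,y_n],\quad y_i\mapsto1/\ell_i.$$
Write $\beta_{p,j}=\dim\operatorname{Tor}^S_p(\OT(\C),\K)_j$. When $I$ contains a quadric, the {\em length of the linear strand} of $I$ is the largest $\delta$ with $\beta_{\delta+1,\delta+2}\neq0$.

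Garrousian and Toh\v aneanu \cite[Section 3.3]{GaTo} observed that for $k=3$ a longest line forces
$$d\geq n-\delta-3.$$
They noted that equality is frequent, gave examples where it fails, and left open what should replace the inequality for $k\geq4$. They also found two codes of length six with the same Betti numbers and different minimum distances. The difficulty is that $I$ can have linear syzygies which do not come from lines. Schenck \cite{Sc} constructed such syzygies from nets. For example, the Hessian configuration has $m=4$ and $\beta_{5,6}\neq0$. He pointed out that the Betti numbers of the quadratic part of $I$ are not combinatorial, and asked how the geometry governs $\beta_{p,p+1}$. First syzygies are studied in \cite{ScTo}. In another direction, Toh\v aneanu \cite{To} reads $d$, and $d_2$ up to an error of one, from the first two steps of the resolution for the {\em dual} code.

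Our main result says that in characteristic zero the extra syzygies disappear very early.

\begin{thm}\label{main}
There is an absolute constant $C$ such that, if $\operatorname{char}\K=0$ and $p\geq C(\log n)^4$, then
\begin{equation}\label{formula}
\beta_{p,p+1}=p\sum_{L\text{ a line}}\binom{|L|-1}{p+1}.
\end{equation}
\end{thm}

The resolution has length $n-k$, so for fixed $k$ only a polylogarithmic initial segment of the linear strand is left undetermined. It follows that $d_{k-2}=n-\delta-3$ whenever $\delta\geq C(\log n)^4$ (Corollary \ref{distance}). For $k=3$ we get, in terms of the weight distribution, every Betti number beyond that initial segment. The constant $C$ produced by the proof is very large, and we do not know whether the threshold can be made independent of $n$.

Theorem \ref{main} can be compared with the gonality theorem \cite{EiLa}, which reads the gonality of a curve from the length of a linear strand. Its counterpart for the Orlik--Solomon algebra is the Chen ranks formula, proved in degrees at least $n-1$ by Aprodu, Farkas, Raicu and Suciu \cite{AFRS1,AFRS2}. There, nets contribute in every degree.

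Section 2 contains the proof. Contracting a syzygy at a point makes its quadrics vanish on a certain subspace. We show that about $(\log n)^2$ random points give subspaces in a strong kind of general position, and that no syzygy of high order is compatible with such subspaces. The first part combines the complex Szemer\'edi--Trotter theorem \cite{Toth,Za} with the scaling method developed for design matrices in \cite{BDWY,DSW,DGOS}. The second part is modeled on Green's linear syzygy theorem \cite{Gr2}.

In Section 3 we draw the consequences for codes and show that the hypotheses are needed. Over any field, $d_{k-2}=n-\delta-3$ if $I$ contains a quadric and $n\geq2d_{k-2}+1$. In every positive characteristic the factor $2$ is optimal, and Theorem \ref{main} fails. Finally, for $k=4$ the Betti numbers do not determine $d$ even approximately. Background on syzygies can be found in \cite{Ei,ApNa}.

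\section{The linear syzygies of a linear code}

\subsection{Quadrics and contractions}

In this subsection $\K$ is arbitrary. Let $V=S_1$, and let $e_1,\ldots,e_n\in V^*$ be the basis dual to $y_1,\ldots,y_n$. The algebra $\bigwedge V^*$ acts on $\bigwedge V$ by contraction, which we write as left multiplication.

Fix a point $i$ and a line $L\ni i$. On the hyperplane $\ell_i=0$ we have $1/\ell_j=c_j/\lambda_L$ for $j\in L\setminus i$, with a single linear form $\lambda_L$ and nonzero scalars $c_j$. Put
$$r_{i,L}=\sum_{j\in L\setminus i}c_je_j,\qquad R_i=\operatorname{Span}\big(\{e_i\}\cup\{r_{i,L}: L\ni i\}\big)\subseteq V^*.$$
If $F$ is a line and $i\notin F$, then the points of $F$ lie on different lines through $i$. Hence
\begin{equation}\label{onto}
\text{the coordinate projection }R_i\to\operatorname{Span}\{e_j:j\in F\}\text{ is onto.}
\end{equation}

\begin{lem}\label{residue}
A quadric belongs to $I$ if and only if it has the form $\sum_{i<j}q_{ij}y_iy_j$, where, with $q_{ji}=q_{ij}$, one has $\sum_{j\in L\setminus i}c_jq_{ij}=0$ for every line $L$ and every $i\in L$.
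\end{lem}
\begin{proof}
After substituting $y_j=1/\ell_j$ we get a rational function of degree $-2$. It is zero exactly when it has no poles. There is no double pole along $\ell_i=0$ exactly when $y_i^2$ does not occur. The residue is then $\sum_{L\ni i}(\sum_{j\in L\setminus i}c_jq_{ij})/\lambda_L$. The $\lambda_L$ are pairwise nonproportional, so their reciprocals are linearly independent.
\end{proof}

A {\em syzygy of order $p$} will mean an element
$$\sigma=\sum_{|T|=p-1}y_T\otimes Q_T\in\textstyle\bigwedge^{p-1}V\otimes I_2$$
killed by the Koszul differential $\partial=\sum_je_j\otimes y_j$. Since $I_1=0$, these form a space of dimension $\beta_{p,p+1}$. The {\em quadrics of $\sigma$} are the linear combinations of the $Q_T$. For $z\in V^*$, the contraction $z\sigma$ in the first factor is a syzygy of order $p-1$, and its quadrics are among those of $\sigma$. (See \cite{ApNa} for such projections of syzygies.)

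The Koszul complex of $S$ is exact, so $\sigma=\partial\gamma$ for some $\gamma\in\bigwedge^pV\otimes V$. We call $\gamma$ a {\em lift} of $\sigma$, and view it as a linear map $V^*\to\bigwedge^pV$. If $\sigma$ involves only some of the variables, it has a lift involving only those. Adding a map $z\mapsto z\omega$, with $\omega\in\bigwedge^{p+1}V$, gives another lift, and $-z\gamma$ is a lift of $z\sigma$. One has $\sum_TQ_T(z)y_T=z\gamma(z)$. For $a\ne b$, the coefficient of $y_ay_b$ in $\sigma$ is
$$\sigma_{ab}=e_a\gamma(e_b)+e_b\gamma(e_a).$$
Lemma \ref{residue} therefore gives
\begin{equation}\label{flow}
e_i\gamma(e_i)=0,\qquad e_i\gamma(r)=-r\gamma(e_i)\quad\text{for }r\in R_i.
\end{equation}

\begin{lem}\label{lifts}
Let $\gamma$ be a lift of a syzygy $\sigma$ of order $p$.
\begin{enumerate}
\item The quadrics of $e_i\sigma$ vanish on $R_i$.
\item If the quadrics of $\sigma$ vanish on a subspace $R\subseteq V^*$, then there is $\omega\in\bigwedge^{p+1}V$ with $\gamma(r)=r\omega$ for all $r\in R$.
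\item If $\sigma\neq0$, then $\operatorname{rank}\gamma>p$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By \eqref{flow}, $-re_i\gamma(r)=rr\gamma(e_i)=0$ for $r\in R_i$.

(2) Let $r_1,r_2,\ldots$ be a basis of $R$. Suppose that, after subtracting a map $z\mapsto z\omega$, we have $\gamma(r_b)=0$ for $b<a$. Since $r\gamma(r)=0$ on $R$, the element $\gamma(r_a)$ is killed by $r_1,\ldots,r_a$. Choose $v\in V$ with $r_a(v)=1$ and $r_b(v)=0$ for $b<a$. Subtracting $z\mapsto z(v\wedge\gamma(r_a))$ makes $\gamma$ vanish on $r_1,\ldots,r_a$.

(3) This is Green's vanishing theorem \cite{Gr1}; here is the argument. We may assume $\K$ infinite. The vectors $z=(1/\ell_j(x))_j$ form an irreducible set spanning $V^*$, and $z\gamma(z)=0$ on this set. If $\gamma\neq0$ and $p\geq1$, a general such $z$ has $\gamma(z)\neq0$ and $z\gamma\neq0$. The map $z\gamma$ has the same vanishing property, smaller rank, and takes values in $\bigwedge^{p-1}V$. If $\operatorname{rank}\gamma\leq p$, repetition produces a nonzero map of rank zero.
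\end{proof}

We say that $(ab;T)$ is a {\em term} of $\sigma$ if $y_T\otimes y_ay_b$ has nonzero coefficient. Its {\em support} is $T\cup\{a,b\}$. Since $e_a\sigma_{ab}=e_b\sigma_{ab}=0$ by \eqref{flow}, the support has $p+1$ elements. Put
$$E(\sigma)=\{j\in[n]:e_j\sigma\neq0\}.$$
This is the union of the sets $T$ over all terms, and it can only shrink under contraction.

\begin{lem}\label{exchange}
Let $(ab;T)$ be a term of $\sigma$.
\begin{enumerate}
\item For each $c\in T$, one of $(ac;(T\setminus c)\cup b)$ and $(bc;(T\setminus c)\cup a)$ is a term.
\item For some $l\in\overline{ab}\setminus\{a,b\}$, $(al;T)$ is a term.
\item If the support meets both a line $F$ and its complement, then there is a term whose support has exactly one more point outside $F$.
\item If $T\neq\emptyset$, then $\overline{ab}$ contains two points of $E(\sigma)$.
\item If $a\notin E(\sigma)$, then for each $c\in T$ the line $\overline{ac}$ contains two points of $E(\sigma)$.
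\end{enumerate}
\end{lem}
\begin{proof}
Part (1) follows from $e_c\sigma_{ab}+e_a\sigma_{bc}+e_b\sigma_{ac}=0$, and (2) from Lemma \ref{residue}.

By (1), the pairs $a'b'$ occurring in terms with the given support form a connected graph on that support. So in (3) we may assume $a\notin F$ and $b\in F$. The point $l$ from (2) is then outside $F$.

For (4), note that (1) puts $a$ or $b$ in $E(\sigma)$. If, say, $a\notin E(\sigma)$, then $b\in E(\sigma)$, and likewise $l\in E(\sigma)$. In (5) the first alternative of (1) must hold, and (4) applies to it.
\end{proof}

Call $\sigma$ {\em local} if the support of each of its terms lies in a line. Group the terms of a local syzygy according to that line. Each group is a syzygy, by Lemma \ref{residue} and because $\partial$ preserves the multigrading. The Orlik--Terao algebra of a line $L$ is the coordinate ring of the rational normal curve of degree $|L|-1$. Indeed, the products of all but one of the $\ell_j$, $j\in L$, are a basis of the binary forms of that degree. Consequently {\em the right side of \eqref{formula} is the dimension of the space of local syzygies of order $p$}, and Theorem \ref{main} says that all syzygies of large order are local.

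\begin{lem}\label{triple}
A nonlocal syzygy $\sigma$ of order $p\geq6$ has a nonzero contraction $\sigma_0$, of order $p-3$, with the following property. If $\sigma'=\xi\sigma_0$ is nonzero of order at least $2$, where $\xi\in\bigwedge V^*$, then $E(\sigma')$ is not contained in a line.
\end{lem}
\begin{proof}
Take a term $(ab;T)$ with noncollinear support. Suppose $T$ lies in a line $F$. Apply Lemma \ref{exchange}(3) until the support has exactly three points outside $F$. The new $T$ has a point outside $F$ and at least $p-4\geq2$ points on $F$. So in all cases there are noncollinear points $u,v,w$ with $\sigma_0=e_ue_ve_w\sigma\neq0$.

Suppose $E(\sigma')\subseteq F$ for a line $F$. By Lemma \ref{exchange}(4), the quadrics of $\sigma'$ involve only variables indexed by $F$. One of $u,v,w$ is outside $F$, so these quadrics are zero by Lemma \ref{lifts}(1) and \eqref{onto}. This is a contradiction.
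\end{proof}

\subsection{Random points}

For the rest of Section 2 we work over $\CC$. We use two published results.

The first is the complex Szemer\'edi--Trotter theorem \cite{Toth,Za}: $a$ points and $l$ lines in the complex plane have $O(a^{2/3}l^{2/3}+a+l)$ incidences. By generic projection it holds in every $\PP^{k-1}$, with the same constant.

The second is the Kempf--Ness theorem for configurations of subspaces \cite{Kl,Hu}. Let $P_j$ be finitely many subspaces of $U\neq0$, and put $\lambda=\sum\dim P_j/\dim U$. Suppose that $\sum\dim(P_j\cap U')<\lambda\dim U'$ for all subspaces $0\neq U'\subsetneq U$. Then there is a Hermitian inner product on $U$ for which the orthogonal projections onto the $P_j$ add up to $\lambda\cdot\mathrm{id}$.

\begin{lem}\label{incidence}
Given $K\geq1$ and $\theta>0$, there is $\kappa=\kappa(K,\theta)\in(0,1]$ with the following property. Let $A,B$ be sets of $a$ and $b$ points, with $b\leq Ka$. Let $\mathcal L$ be a set of at most $\kappa ab$ lines. Write $a_L=|L\cap A|$ and $b_L=|L\cap B|$, and suppose that $b_L\geq2$ and $a_Lb_L\leq\kappa ab$ for every $L\in\mathcal L$. Then $\sum_{L\in\mathcal L}a_Lb_L\leq\theta ab$.
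\end{lem}
\begin{proof}
Fix $M\geq2$. Counting pairs of points of $B$ shows that $O(M^2)$ lines of $\mathcal L$ have $b_L>b/M$. They contribute $O(M^2\kappa ab)$.

For each power $y$ of $2$ with $2\leq y\leq b/M$, let $l_y$ be the number of remaining lines with $y\leq b_L<2y$. Then $l_y\leq2b^2/y^2$, and these lines contribute
$$O\big(y(a^{2/3}l_y^{2/3}+l_y)+ay\big).$$
The terms $ay$ add up to $O(ab/M)$. For $y\geq M$ the other part is $O(Kab\,y^{-1/3})$. For $y<M$ it is $O(y\kappa^{1/3}ab)$, because $l_y\leq\min\{\kappa ab,b^2\}$. The total is $O(KM^{-1/3}+M^2\kappa+M\kappa^{1/3})\,ab$. Choose first $M$ and then $\kappa$.
\end{proof}

A pair $(A,B)$ of nonempty subsets of $[n]$ is {\em $K$-admissible} if $|B|\leq K|A|$ and every line through two points of $B$ contains at most $\kappa(K,2^{-15})|A|$ points of $A$. For such a pair let $Z=\operatorname{Span}\{e_j:j\in B\}$, and let $R_i^B$ be the image of $R_i$ under the coordinate projection onto $Z$. The point $i$ partitions $B$ into {\em classes}: the nonempty sets $(B\cap L)\setminus i$ for $L\ni i$, together with $\{i\}$ if $i\in B$. For each class, $R^B_i$ contains a vector whose support is exactly that class.

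We view a point $t\in\PP^1$ as a one-dimensional subspace of $\CC^2$, or as a vector spanning it. Given $\eta>0$, a quotient $U$ of $Z\otimes\CC^2$, and $\tau\in\PP^1$, define
$$D(U,\tau)=\{i\in A:\text{ for some }t\neq\tau,\text{ the image of }R_i^B\otimes t\text{ in }U\text{ has dimension }<\eta\dim U\}.$$

\begin{lem}\label{drop}
For each $K$ there are $\eta\in(0,1)$ and an integer $N_0\geq1$ such that the following holds. If $(A,B)$ is $K$-admissible and $\dim U>N_0$, then $|D(U,\tau)|\leq2^{-12}|A|$ for some $\tau\in\PP^1$.
\end{lem}
\begin{proof}
Let $\theta=2^{-15}$ and $\kappa=\kappa(K,\theta)$, and fix an integer $M$ with $M^2\geq2K/\kappa$. For $j\in B$ let $P_j\subseteq U$ be the image of $e_j\otimes\CC^2$. For a subspace $U'$ put $\deg U'=\sum_j\dim(P_j\cap U')$.

\smallskip
{\em Weights.} Build a filtration $0=U_0\subset U_1\subset\cdots$ ending in $U$, as follows. Given $U_{h-1}$, choose $U_h\supsetneq U_{h-1}$ maximizing
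$$\lambda_h=\frac{\deg U_h-\deg U_{h-1}}{\dim U_h-\dim U_{h-1}},$$
and of least dimension subject to this. Then $\lambda_1\geq\lambda_2\geq\cdots>0$. Let $P_{j,h}$ be the image of $P_j\cap U_h$ in $U_h/U_{h-1}$. These subspaces satisfy the Kempf--Ness hypothesis. So $U_h/U_{h-1}$ has an inner product for which the projections $\Pi_{j,h}$ onto the $P_{j,h}$ satisfy
\begin{equation}\label{frame}
\sum_j\Pi_{j,h}=\lambda_h\cdot\mathrm{id}.
\end{equation}
For $P_j\neq0$, let $h(j)$ be the least $h$ with $P_j\subseteq U_h$, and give $j$ the weight $\mu_j=1/\lambda_{h(j)}$. Points with $P_j=0$ are ignored. Put $\mu=\sum\mu_j$ and $B_h=\{j:h(j)\geq h\}$. Then
$$\dim U=\sum_{j,h}\frac{\dim P_{j,h}}{\lambda_h}\leq2\mu.$$
Say that $j$ {\em degenerates} at $t$ if $e_j\otimes t$ maps into $U_{h(j)-1}$. Each $j$ degenerates at no more than one $t$. Hence there is $\tau$ such that, for every $t\neq\tau$, the points degenerating at $t$ have total weight at most $\mu/2$.

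\smallskip
{\em Bad pairs.} Call distinct points $j,l$ {\em close at level $h$} if $\operatorname{tr}(\Pi_{j,h}\Pi_{l,h})>1/(4M^2)$. Both then belong to $B_h$. By \eqref{frame}, a given point is close to at most $8M^2\lambda_h$ points at levels $\geq h$.

Let $\mathcal L_h$ be the set of lines that contain more than $M$ points of $B_h$, or contain two points close at some level $\geq h$. Thus $\mathcal L_h\supseteq\mathcal L_{h+1}$. Call $h$ {\em high} if $\lambda_h\leq\kappa|A|/(16M^2)$. For high $h$,
$$|\mathcal L_h|\leq|B_h|^2/M^2+8M^2\lambda_h|B_h|\leq\kappa|A||B_h|.$$
Say that $j$ is {\em bad for} $i\in A$ if $h(j)$ is not high, or if $i\neq j$ and $\overline{ij}\in\mathcal L_{h(j)}$. By Lemma \ref{incidence}, for high $h$ there are at most $\theta|A||B_h|$ pairs $(i,j)\in A\times B_h$ with $j$ bad for $i$.

On the points of high level, the weight function is a nonnegative combination of the indicator functions of the $B_h$ with $h$ high. The other points have total weight at most $16M^2K/\kappa$, which is at most $\theta\mu$ if $N_0$ is large. So, on average over $i\in A$, the points bad for $i$ have weight at most $2\theta\mu$. This weight therefore exceeds $\mu/4$ for at most $8\theta|A|=2^{-12}|A|$ points $i$.

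\smallskip
{\em The rank bound.} Fix any other $i\in A$, and fix $t\neq\tau$. Call $j$ {\em useful} if it is not bad for $i$ and does not degenerate at $t$. The useful points have total weight at least $\mu/4$.

Consider a class $\Gamma$ containing a useful point, and choose a useful $j\in\Gamma$ with $h(j)$ least. Then $\Gamma$ has at most $M$ points of $B_{h(j)}$, and no two of its points are close at a level $\geq h(j)$. Let $h=h(\Gamma)$ be the least index such that $e_l\otimes t$ maps into $U_h$ for all $l\in\Gamma$. Then $\Gamma$ has at most $M$ useful points, and each has level at most $h$, hence weight at most $1/\lambda_h$.

Take the vector of $R_i^B$ supported on $\Gamma$ and tensor it with $t$. After rescaling, its image in $U_h/U_{h-1}$ is $v_\Gamma=\sum b_lu_l$, where $\sum|b_l|^2=1$ and the $u_l\in P_{l,h}$ are unit vectors indexed by at most $M$ points of $\Gamma$. Their pairwise inner products have absolute value at most $1/(2M)$, so $\|v_\Gamma\|^2\geq1/2$. Classes are disjoint, so Cauchy--Schwarz and \eqref{frame} give
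$$\sum_{h(\Gamma)=h}|\langle v_\Gamma,x\rangle|^2\leq\lambda_h\|x\|^2\qquad\text{for all }x\in U_h/U_{h-1}.$$
Sum this over an orthonormal basis of the span of these $v_\Gamma$. We find that the dimension of the span is at least their number divided by $2\lambda_h$. Adding over $h$, the image of $R_i^B\otimes t$ has dimension at least
$$\sum_\Gamma\frac1{2\lambda_{h(\Gamma)}}\geq\frac1{2M}\sum_{j\text{ useful}}\mu_j\geq\frac\mu{8M}\geq\frac{\dim U}{16M}.$$
So we may take $\eta=1/(16M)$.
\end{proof}

A tuple $(t_\nu)_{\nu\in J}$ of points of $\PP^1$ is {\em balanced} if no value occurs more than $|J|/2$ times. A family $(Z_\nu)_{\nu\in J}$ of at least two subspaces of $Z$ is {\em $N_0$-rigid} if
$$\sum_{\nu\in J}Z_\nu\otimes t_\nu\ \text{ has codimension at most $N_0$ in }Z\otimes\CC^2$$
for {\em every} balanced tuple. In particular, $\sum Z_\nu$ then has codimension at most $N_0$ in $Z$.

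\begin{prop}\label{sample}
For each $K$ there are constants $N_0,C_1$ with the following property. Let $(A,B)$ be $K$-admissible, let $s\geq C_1(\log n)^2$, and choose $i_1,\ldots,i_s\in A$ uniformly and independently. With probability at least $1-2^{-s}$, the family $(R^B_{i_\nu})_{\nu\in J}$ is $N_0$-rigid for every $J\subseteq[s]$ with $|J|\geq s/2$.
\end{prop}
\begin{proof}
Take $\eta,N_0$ from Lemma \ref{drop}, and put $u_0=\lceil\eta^{-1}\log(2n)\rceil$. Let $\mathcal D$ be the collection of all sets $D(U,\tau)$ of size at most $2^{-12}|A|$, where $\dim U>N_0$ and $U$ is the quotient of $Z\otimes\CC^2$ by a sum of at most $u_0$ spaces of the form $R_i^B\otimes t$. We claim that $|\mathcal D|\leq n^{O(u_0)}$.

We use the zero-pattern argument of \cite{RBG}. Suppose $b$ matrices have at most $c$ rows each, and their entries are polynomials of degree at most $c$ in $v$ variables. Then at most $(bc^2+1)^v$ sequences of ranks occur. To see this, choose a point realizing each sequence, and multiply together a largest nonvanishing minor of each matrix at that point. The product vanishes at the point chosen for another sequence, unless that sequence is componentwise at least as large. So these products, of degree at most $bc^2$, are linearly independent.

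Now fix the number $u\leq u_0$ of spaces defining $U$, their indices, and $\dim U$. There are $n^{O(u_0)}$ choices. Regard the $u$ vectors of $\CC^2$ defining $U$, together with $\tau$, as $2u+2$ variables. For $i\in A$, the inequality in the definition of $D(U,\tau)$ says that all minors of a fixed size vanish in a matrix with $2|B|$ rows and linear entries. These minors are binary forms in $t$ of degree at most $2n$. In degree $4n$, the ideal they generate consists of all multiples of their greatest common divisor. Hence $i\notin D(U,\tau)$ exactly when $\det(\tau,t)^{4n}$ belongs to this ideal. That is decided by the ranks of two matrices with $4n+1$ rows and entries of degree at most $4n$ in our variables. The claim follows.

Choose $C_1$ so that $|\mathcal D|\leq2^s$ and $s\geq4$. A fixed member of $\mathcal D$ contains $i_\nu$ for at least $s/4$ indices $\nu$ with probability at most $2^s2^{-3s}$. So, with probability at least $1-2^{-s}$, this happens for no member of $\mathcal D$.

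Assume that this is the case. Let $|J|\geq s/2$ and let $(t_\nu)_{\nu\in J}$ be balanced. Start with $U=Z\otimes\CC^2$. While $\dim U>N_0$, choose $\tau$ by Lemma \ref{drop}. At least $s/4$ indices $\nu\in J$ have $t_\nu\neq\tau$, and one of them has $i_\nu\notin D(U,\tau)$. Replace $U$ by its quotient by the image of $R^B_{i_\nu}\otimes t_\nu$. Each step multiplies the dimension by at most $1-\eta$. So the process ends within $u_0$ steps, and all the sets $D(U,\tau)$ used do belong to $\mathcal D$.
\end{proof}

\subsection{Rigid families}

Green's linear syzygy theorem \cite{Gr2} controls linear syzygies through the rank one relations of a module. Here rigidity gives information only at balanced tuples, and the unbalanced ones do carry many relations. We deal with them by blowing up.

\begin{prop}\label{vanishing}
Let $Z_1,\ldots,Z_s\subseteq Z$ be an $N_0$-rigid family, with $s\geq3$. Let $\omega_1,\ldots,\omega_s$ be elements of a left $\bigwedge Z$-module such that $\sum r_\nu\omega_\nu=0$ whenever $r_\nu\in Z_\nu$ and $\sum r_\nu=0$. Let $\xi=\xi_1\cdots\xi_s$, where each $\xi_\nu$ is a product of at least $s(N_0+1)$ vectors of $Z_\nu$. Then $\xi\omega_1=\cdots=\xi\omega_s$.
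\end{prop}
\begin{proof}
Let $H$ be the space of linear forms $\sum a_\nu t_\nu$ with $\sum a_\nu=0$, in variables $t_1,\ldots,t_s$. We identify it with $H^0(\PP^{s-2},\OO(1))$. Put $\mathcal R=\ker(\bigoplus Z_\nu\to Z)$, and define
$$\phi:\mathcal R\to Z\otimes H,\qquad(r_\nu)\mapsto\sum r_\nu\otimes t_\nu.$$
Let $\mathsf A$ be the quotient of the free module $\bigwedge Z\otimes H$ by the submodule generated by $\phi(\mathcal R)$. By hypothesis, $t_\nu-t_{\nu'}\mapsto\omega_\nu-\omega_{\nu'}$ defines a module map on $\mathsf A$. So it suffices to prove $\xi\mathsf A=0$.

Choose a birational morphism $f:X\to\PP^{s-2}$, with $X$ smooth and projective, on which every ideal generated by two of the differences $t_\nu-t_{\nu'}$ becomes invertible. It exists by resolution of singularities, and $Rf_*\OO_X=\OO$. Write $\OO_X(1)=f^*\OO(1)$, and let $\mathcal W$ be the cokernel of $\phi:\mathcal R\otimes\OO_X(-1)\to Z\otimes\OO_X$.

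\smallskip
{\em Claim. For every closed point $x\in X$ there is $\nu$ such that the image of $Z_\nu$ in the stalk $\mathcal W_x$ lies in a submodule generated by $N_0$ elements.}

Trivialize $\OO_X(1)$ near $x$. The differences become nonzero elements of the local ring $(\OO_x,\mathfrak m)$. They are totally ordered by divisibility, and at least one is a unit. Among the sets $J\subseteq[s]$ with $|J|>s/2$, choose one for which the ideal generated by the differences within $J$ is smallest. Let $\varepsilon$ generate this ideal. Fix $c\in J$ and write $t_\nu$ for $t_\nu-t_c$.

Each vector $(\varepsilon,t_\nu)$ is a nonzero multiple of a vector $(a_\nu,b_\nu)\in\OO_x^2$ with a unit coordinate. The residues $[\bar a_\nu:\bar b_\nu]\in\PP^1$ form a balanced tuple. Indeed, $\bar a_\nu=0$ is possible only for $\nu\notin J$. If any other value occurred more than $s/2$ times, the corresponding differences would lie in $\varepsilon\mathfrak m$, contrary to the choice of $J$.

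By the definition of $\mathcal W$, there is a linear map $g:Z\to\mathcal W_x$ with $g(r)=t_\nu r$ for $r\in Z_\nu$. The map
$$Z\otimes\OO_x^2\to\mathcal W_x,\qquad z\otimes(a,b)\mapsto a\,g(z)-b\,\varepsilon z,$$
kills every $Z_\nu\otimes(a_\nu,b_\nu)$. By rigidity and Nakayama's lemma, its image is generated by $N_0$ elements. This image contains $g(Z)$, hence contains the image of $Z_\nu$ for any $\nu$ such that $t_\nu$ is a unit. This proves the Claim.

\smallskip
Call $\zeta\in\bigwedge Z$ {\em full} if it is a product of $N_0+1$ vectors from each of $Z_1,\ldots,Z_s$. By the Claim, a full element maps to zero in $\bigwedge\mathcal W$. Consider the Koszul complex of $\phi$, with
$$\mathcal K_j=\textstyle\bigwedge Z\otimes\operatorname{Sym}^j\mathcal R\otimes\OO_X(1-j)$$
in cohomological degree $-j$, and with differential
$$\alpha\otimes\rho_1\cdots\rho_j\mapsto\sum_a\alpha\wedge\phi(\rho_a)\otimes\rho_1\cdots\widehat{\rho_a}\cdots\rho_j.$$
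It is a complex of left $\bigwedge Z$-modules, and a direct sum of bounded complexes. Locally, multiplication by $\rho\in\mathcal R$ is a null homotopy for right multiplication by $\phi(\rho)$. So the homology sheaves $\mathcal H_j$ are modules over $\bigwedge\mathcal W$, and full elements annihilate them.

The group $H^a(X,\mathcal K_j)$ can be nonzero only if $a=0$ and $j\leq1$, or if $a=s-2$ and $j\geq s$. In the second case the total degree $a-j$ is at most $-2$. Hence $\mathbb H^0(X,\mathcal K)=\mathsf A$. The other hypercohomology spectral sequence gives a filtration of $\mathsf A$ by submodules, whose quotients are subquotients of $H^j(X,\mathcal H_j)$ for $0\leq j\leq s-2$. A product of $s-1$ full elements therefore annihilates $\mathsf A$, and $\xi$ is a multiple of such a product.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The code is defined over a finitely generated field, and Betti numbers do not change under field extension. So we may assume $\K=\CC$.

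Let $\sigma$ be a nonlocal syzygy of order $p\geq C(\log n)^4$. We will reach a contradiction after $O((\log n)^4)$ contractions, with an absolute implied constant. Taking $C$ large, we may thus assume that the order of every syzygy below exceeds any prescribed absolute constant. Start with the contraction $\sigma_0$ given by Lemma \ref{triple}.

Define absolute constants
$$\kappa_0=\kappa(1,1/3),\quad K_1=1+1/\kappa_0,\quad\kappa_1=\min\{\kappa_0,\kappa(K_1,2^{-15})\},\quad\epsilon=\kappa_1/4.$$
A further constant $K_2$, depending only on $\kappa_1$, appears in Step 2. Choose $N_0,C_1$ valid in Proposition \ref{sample} for both $K_1$ and $K_2$. Let $s$ be the least even integer with $s\geq\max\{6,C_1(\log n)^2\}$ and $(3/2)^s>n+1$.

\medskip
{\em Step 1: stabilizing $E$.} Suppose that contracting the current syzygy $\sigma'$ by at most $s$ of the $e_j$ gives $\sigma''\neq0$ with $|E(\sigma'')|<(1-\epsilon)|E(\sigma')|$. Then replace $\sigma'$ by $\sigma''$. This can happen at most $\epsilon^{-1}\log n$ times. We arrive at $\sigma_1\neq0$ such that, with $E=E(\sigma_1)$,
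\begin{equation}\label{stable}
|E(\sigma'')|\geq(1-\epsilon)|E|\quad\text{for every nonzero }\sigma''=e_{j_1}\cdots e_{j_u}\sigma_1\text{ with }u\leq s.
\end{equation}
Since $|E|$ is at least the order of $\sigma_1$ minus one, it exceeds any prescribed constant.

\medskip
{\em Step 2: an admissible pair.} If no line contains more than $\kappa_1|E|$ points of $E$, put $F=\emptyset$ and $A=E$. Otherwise let $F$ be such a line, and put $A=E\cap F$. In both cases $|A|\geq\kappa_1|E|$.

Let $Y$ be the set of $x\notin E\cup F$ such that, for at least half of the points $i\in A$, the line $\overline{xi}$ contains two points of $E$. Put $B=(E\setminus F)\cup Y$. It is nonempty by Lemma \ref{triple}.

Suppose $F=\emptyset$. If $|Y|\geq|E|/\kappa_0$, then Lemma \ref{incidence} applies to the sets $Y,E$ and to all lines through two points of $E$. It shows that these lines contain at most a third of the pairs in $Y\times E$, contradicting the definition of $Y$. Hence $|B|\leq K_1|A|$, and $(A,B)$ is $K_1$-admissible.

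Suppose $F$ is a line. Each point of $Y$ lies on at least $|A|/2$ distinct lines through two points of $E$. The Szemer\'edi--Trotter theorem gives
$$|Y||A|=O\big(|Y|^{2/3}|E|^{4/3}+|Y|+|E|^2\big).$$
As $|A|$ is large and $|E|\leq|A|/\kappa_1$, this yields $|B|\leq K_2|A|$, with $K_2$ depending only on $\kappa_1$. A line through two points of $B$ contains at most one point of $A$. Since $|A|$ is large, $(A,B)$ is $K_2$-admissible.

\medskip
{\em Step 3: random contraction.} Choose $i_1,\ldots,i_s\in A$ uniformly and independently, and put $\sigma_2=e_{i_s}\cdots e_{i_1}\sigma_1$. By \eqref{stable}, at each stage at most $\epsilon|E|\leq|A|/4$ choices give zero. So $\sigma_2\neq0$ with probability at least $(3/4)^s$.

Let $x\notin B\cup F$. If $y_x$ occurs in $\sigma_2$, then by Lemma \ref{exchange}(5) each line $\overline{xi_\nu}$ contains two points of $E$. This has probability at most $2^{-s}$. Since $(3/4)^s>(n+1)2^{-s}$, we can fix the $i_\nu$ so that:
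\begin{itemize}
\item $\sigma_2$ is nonzero and involves only variables indexed by $B\cup F$;
\item the spaces $Z_\nu=R^B_{i_\nu}\subseteq Z$ satisfy the conclusion of Proposition \ref{sample}.
\end{itemize}

The quadrics of $\sigma_2$ vanish on each $Z_\nu$. Indeed, they vanish on $R_{i_\nu}$ by Lemma \ref{lifts}(1), and every vector of $Z_\nu$ agrees on the coordinates $B\cup F$ with a vector of $R_{i_\nu}$. When $F$ is a line, this is because $i_\nu\in F$, so that $Z_\nu$ is spanned by the projections of the $r_{i_\nu,L}$ with $L\neq F$, which have no coordinates in $F$.

Repeated use of Lemma \ref{triple} also gives the following, for each nonzero contraction $\sigma'$ of $\sigma_2$ that occurs below:
\begin{equation}\label{room}
e_{j_0}\cdots e_{j_{N_0}}\sigma'\neq0\quad\text{for some }j_0,\ldots,j_{N_0}\in B.
\end{equation}

\medskip
{\em Step 4: using rigidity.} We contract $\sigma_2$ successively by vectors from the spaces $Z_\nu$, keeping it nonzero. Call $\nu$ {\em finished} once $Z_\nu$ has been used $s(N_0+1)$ times. As long as fewer than $s/2$ indices are finished, the unfinished $Z_\nu$ span a subspace of codimension at most $N_0$ in $Z$. By \eqref{room}, this subspace cannot annihilate the current syzygy, so we can continue with an unfinished index. After at most $s^2(N_0+1)$ contractions we obtain $\sigma_3=\xi\sigma_2\neq0$ and a set $J$ of $s/2$ finished indices.

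Let $\gamma$ be a lift of $\sigma_2$ involving only variables indexed by $B\cup F$. By Lemma \ref{lifts}(2) there are $\omega_\nu\in\bigwedge V$, which we may take in the same variables, with $\gamma(r)=r\omega_\nu$ for $r\in Z_\nu$. Since $\gamma$ is linear, Proposition \ref{vanishing} applies to the family indexed by $J$. It shows that $\omega=\xi\omega_\nu$ is independent of $\nu\in J$.

Thus the lift $\pm\xi\gamma$ of $\sigma_3$ agrees with $z\mapsto\pm z\omega$ on $Z'=\sum_{\nu\in J}Z_\nu$. Subtracting the latter map gives a lift $\gamma_3$ of $\sigma_3$ that vanishes on $Z'$ and on all $e_l$ with $l\notin B\cup F$. The codimension of $Z'$ in $Z$ is at most $N_0$.

\medskip
{\em Step 5: the contradiction.} By \eqref{room}, choose $j_0,\ldots,j_{N_0}\in B$ with $\sigma_4=e_{j_0}\cdots e_{j_{N_0}}\sigma_3\neq0$. The vectors $e_{j_a}$ are linearly dependent modulo $Z'$. After renumbering, $\gamma_3(e_{j_0})$ is therefore a linear combination of $\gamma_3(e_{j_1}),\ldots,\gamma_3(e_{j_{N_0}})$. By the first equation in \eqref{flow}, the map $\gamma'=e_{j_1}\cdots e_{j_{N_0}}\gamma_3$ satisfies $\gamma'(e_{j_0})=0$. By the second, the lift $\pm e_{j_0}\gamma'$ of $\sigma_4$ vanishes on $R_{j_0}$.

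This lift also vanishes on $Z'$ and on the $e_l$ with $l\notin B\cup F$. Since $j_0\notin F$, \eqref{onto} shows that $R_{j_0}$, $Z$ and these $e_l$ span $V^*$. So the lift has rank at most $N_0$. The order of $\sigma_4$ is larger than $N_0$, and this contradicts Lemma \ref{lifts}(3).

The number of contractions used is at most
$$3+s\epsilon^{-1}\log n+s+(s^2+1)(N_0+1)=O((\log n)^4),$$
as required. \qed

\section{Consequences and other results}

\subsection{Minimum distance}

Let $C$ be the constant of Theorem \ref{main}. When $k=3$ and $w\leq n-2$, write $A_w$ for the number of codewords of weight $w$ up to scalars. It equals the number of lines with $n-w$ points.

\begin{cor}\label{distance}
Suppose $\operatorname{char}\K=0$ and $\delta\geq C(\log n)^4$; the latter holds whenever $m\geq C(\log n)^4+3$. Then
$$d_{k-2}=n-\delta-3,$$
and there are exactly $\beta_{\delta+1,\delta+2}/(\delta+1)$ lines with $m$ points. In particular, for $k=3$,
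$$d=n-\delta-3\qquad\text{and}\qquad A_d=\frac{\beta_{\delta+1,\delta+2}}{\delta+1}.$$
\end{cor}
\begin{proof}
Local syzygies always give $\delta\geq m-3$. Formula \eqref{formula} holds for $p=\delta+1$, where its left side is nonzero. Hence $m\geq\delta+3$. So $m=\delta+3$, and each longest line contributes $\delta+1$ to the sum, while shorter lines contribute nothing.
\end{proof}

In characteristic zero, then, two codes of length $n$ and dimension three with equal Betti numbers and different minimum distances, as in \cite{GaTo}, must both have $d>n-C(\log n)^4-3$.

\begin{cor}\label{table}
Suppose $\operatorname{char}\K=0$, $k=3$ and $p\geq C(\log n)^4$. Put $g=\sum_{w\leq n-2}(n-w-1)A_w-2n+3$. Then
$$\beta_{p,p+1}=p\sum_{w\leq n-2}A_w\binom{n-w-1}{p+1},\qquad
\beta_{p-1,p+1}=\beta_{p,p+1}-p\binom{n-2}{p+1}+g\binom{n-3}{p-1},$$
and all other $\beta_{i,p+1}$ vanish. Conversely, the Betti numbers determine $A_w$ for all $w\leq n-2-C(\log n)^4$.
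\end{cor}
\begin{proof}
The first formula is \eqref{formula}. It is a triangular system in the $A_w$, which gives the last assertion. The algebra $\OT(\C)$ is Cohen--Macaulay \cite{PrSp}, with Hilbert series $(1+(n-3)t+gt^2)/(1-t)^3$ by \cite{Te}. So its regularity is at most $2$. The second formula comes from the coefficient of $t^{p+1}$ in
\[\sum_{i,j}(-1)^i\beta_{i,j}t^j=(1+(n-3)t+gt^2)(1-t)^{n-3}.\qedhere\]
\end{proof}

\subsection{The case of positive characteristic}

Over an arbitrary field, Lemma \ref{exchange} alone gives a weaker range.

\begin{prop}\label{anyfield}
Over any field, \eqref{formula} holds for $p\geq d_{k-2}$. If $I$ contains a quadric and $n\geq2d_{k-2}+1$, then $d_{k-2}=n-\delta-3$.
\end{prop}
\begin{proof}
Let $F$ be a line with $m$ points. Suppose a syzygy of order $p$ has a term whose support is not contained in $F$. By Lemma \ref{exchange}(3) it has a term whose support is disjoint from $F$, so $p+1\leq n-m=d_{k-2}$. This proves the first statement. If $n\geq2d_{k-2}+1$, it applies to all $p\geq m-1$ and gives $\beta_{p,p+1}=0$. Hence $\delta=m-3$.
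\end{proof}

The next result shows that this range is asymptotically sharp.

\begin{prop}\label{charp}
Let $\pi$ be a prime and let $q=\pi^h$, with $h$ large. The code whose points are those of the affine plane $\mathbb F_q^2$ has $n=q^2$, $m=q$, and
$$\delta\geq q^2-\binom{\pi+1}2^h-3=(1-o(1))\,n\qquad(h\to\infty).$$
Moreover, over finite fields of characteristic $\pi$ there are $[n,3,d]$-linear codes with $n/d\to2$ and $d\neq n-\delta-3$.
\end{prop}
\begin{proof}
Write the point $j$ as $(t_j,u_j)$, so that $\ell_j=t_jx_1+u_jx_2+x_3$. Let $W\subseteq\mathbb F_q^n$ consist of the vectors whose entries sum to zero along every nonvertical line $u=at+b$. The matrix of these conditions has entries $1-(u-at-b)^{q-1}$. In characteristic $\pi$ the polynomial $(X_1+X_2+X_3)^{q-1}$ has $\binom{\pi+1}2^h$ monomials, and each contributes a matrix of rank at most one. This classical computation gives
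$$N:=\dim W\geq q^2-\binom{\pi+1}2^h-1.$$

Form the $2\times N$ matrix with columns $(\sum w_jy_j,\ \sum t_jw_jy_j)^{T}$, where $w$ runs over a basis of $W$. The minor given by $w,w'$ is
$$\sum_{i<j}(t_j-t_i)(w_iw'_j-w_jw'_i)y_iy_j.$$
Pairs on a vertical line contribute nothing. For $i,j$ on a line $L$ of slope $a$, we have $(t_j-t_i)y_iy_j=(y_i-y_j)/(x_1+ax_2)$ in $\OT(\C)$. So the pairs on $L$ contribute
$$\frac1{x_1+ax_2}\sum_{i,j\in L}(w_iw'_j-w_jw'_i)y_i=0.$$
Hence all the minors lie in $I$.

The matrix is $1$-generic, also after extending the field. Indeed, a vanishing generalized entry would give a nonzero vector of $W$ supported on one vertical line, and there is no such vector. Its minors are therefore resolved by the Eagon--Northcott complex \cite{Ei}. The last term of that complex gives $\beta_{N-1,N}\neq0$, so $\delta\geq N-2$.

For the second statement, extend the field and add $N$ points on the line at infinity. For large $h$ this is a longest line, so the new code has $n=q^2+N$ and $d=q^2$. The syzygies just constructed persist. Hence $\delta\geq N-2>n-d-3$, while $n/d\to2$.
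\end{proof}

\subsection{Codes of dimension four}

For $k\geq4$, Corollary \ref{distance} recovers $d_{k-2}$ rather than $d$. Already for $k=4$, the whole Betti table cannot recover $d$.

\begin{prop}\label{four}
Over an infinite field, for every $r\geq3$ there are linear codes with parameters $[2r,4,r-1]$ and $[2r,4,1]$ whose Orlik--Terao algebras have the same graded Betti numbers.
\end{prop}
\begin{proof}
For the first code take $r$ points on each of two skew lines in $\PP^3$. For the second take two lines with $r$ points each, sharing one point $c$, and add a point outside their plane. The largest coplanar subsets have $r+1$ and $2r-1$ points, which gives the stated distances.

The relations coming from circuits form a universal Gr\"obner basis of $I$, and their initial terms are the broken circuits \cite{PrSp}. For the second code, take $y_c$ to be the smallest variable. In both codes every broken circuit then contains one coming from a line. So $I$ is the sum of the ideals of two rational normal curves of degree $r-1$.

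For the first code, these ideals involve disjoint sets of variables. For the second, the same is true after factoring out $y_c$, which is a nonzerodivisor on $\OT(\C)$ and on the coordinate rings of both curves. In both cases $\sum\beta_{i,j}u^iv^j$ is the square of the corresponding polynomial for the rational normal curve.
\end{proof}

\begin{rem}
Some threshold is necessary in Theorem \ref{main}: by \cite[Corollary 4.11]{Sc}, the Hessian configuration violates \eqref{formula} at $p=5$. We know no example in characteristic zero where \eqref{formula} fails for $p\geq6$. It remains open whether $C(\log n)^4$ can be replaced by an absolute constant.
\end{rem}

\end{document}
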